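# The exact safe coupling of skew-symmetric neural chains under a short common rate-free delay

Claude

*Autonomous unpublished manuscript*

## Abstract

İşcanlı recently certified chains of delayed neural modules for all lengths by one linear matrix inequality (LMI), and compared the result with an outer bound given by linear networks with constant delays. This paper determines how far such certificates can be improved for chains with skew-symmetric coupling, equal decay rates and no local feedback. Let $\rho$ be the normalized coupling and $h$ the normalized bound on a common delay of unrestricted rate. For monotone slope-restricted activations and $h\le\pi/(6\sqrt3)\approx0.302$, the safe coupling is exactly the outer bound $1/\sin\theta$, where $\theta\tan\theta=h$. Below it, the $L_2$ gain is bounded independently of the length. The same holds for slopes in $[-4h/11,1]$ and $h\le1/4$, which includes İşcanlı's SiLU sector at $h=1/4$. The proof rests on a sharp integral inequality for rate-free delays.

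Two obstructions complement this result. For $\rho>1$, no certificate that also covers module-wise delays reaches the outer bound, and quadratic ones reach at most the fraction $\sqrt{1-\rho^{-2}}$ of its delay. As $\rho\downarrow1$, the common-delay margin is $\ln\frac1{\rho-1}+o(1)$, so both the LMI and the outer bound miss it by unbounded factors.

## 1 Introduction

A chain of neural modules should remain stable when modules are added and when its transmission delay fluctuates. İşcanlı [1] gives an LMI of fixed size that guarantees this for all open chains and even rings. It covers all slope-restricted activations and all bounded continuous delays. Most of the numerical study in [1] concerns skew-symmetric coupling, in which the backward block is the negative transpose of the forward block.

That study measures the certificate against an outer bound obtained from linear activations and constant delays. The certified share falls from 92% for the shortest delays to 22% for the longest. A scan over switching delays found no earlier instability. These observations leave open whether the gap comes from the certificate or from the outer bound. There is reason to distrust the outer bound, since nonlinear activations can be worse than all linear ones [2], and varying delays can be worse than all constant ones [3, 4].

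This paper studies skew-symmetric chains with equal decay rates and no local feedback, and finds that the answer depends on the regime. For a short common delay and monotone or mildly nonmonotone activations, neither the nonlinearity nor the variation of the delay costs anything. For weak coupling, the variation of the delay changes the order of the delay margin.

There are three contributions.

1. **An exact threshold** (Theorem 1, Corollary 1). For a common delay, the safe coupling equals the outer bound if the slopes lie in $[0,1]$ and $h\le\pi/(6\sqrt3)$, or if they lie in $[-4h/11,1]$ and $h\le1/4$. The stability and gain estimates hold for skew-symmetric networks of any size and topology.
2. **The weak-coupling margin** (Theorem 2). The common-delay margin is found up to an additive error that vanishes as $\rho\downarrow1$.
3. **Barriers for certificates** (Theorem 3). Explicit bounds limit the LMI of [1] and all quadratic functionals that cover module-wise delays. An unstable example shows that no certificate covering such delays reaches the outer bound.

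The numerical data of [1] include local feedback and unequal decay rates, so the thresholds of that particular example are not determined here. The exact margin for intermediate coupling also remains open.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the results, Section 5 evaluates them, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Related work

### 2.1 Exact delay bounds

Marcus and Westervelt [5] related the local stability of neural networks with a constant delay to the eigenvalues of the connection matrix. The resulting scalar equation with complex coefficients is completely understood [6], and the outer bound below is a case of it.

For variable delays, the classical sharp result is the $3/2$ theorem of Myshkis and Yorke [3, 4]. For $\dot x=-bx(t-\tau(t))$ with $b>0$ and $0\le\tau\le h$, the threshold for $bh$ is $3/2$, against $\pi/2$ for constant delays. Theorem 1 shows that this gap is absent for skew-symmetric coupling and a short common delay. I know of no earlier exact threshold for these networks under rate-free delays, even with linear activations.

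### 2.2 Sufficient criteria for rate-free delays

Delay-dependent criteria use integral quadratic constraints [7], or Lyapunov–Krasovskii functionals with the Wirtinger and reciprocally convex bounds [8, 9]. The certificate of [1] is of the second kind and is the closest earlier work. Delay-independent criteria such as [10] cover all bounded delays and therefore cannot describe a finite margin. The inequality of Lemma 2 is built to lose nothing on the critical oscillation.

### 2.3 Multipliers for slope-restricted activations

Without delay, skew-symmetric networks with monotone activations are stable for every coupling by a Lur'e function [11]. The multiplier used below combines the sector, Popov and derivative constraints, as in Yakubovich's criterion [12]. The step from an a priori estimate to stability is the continuation argument of Megretski and Rantzer [13]. Theorem 2 uses Razumikhin's method [14] and the familiar sample-and-hold delay.

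## 3 Problem formulation

*Notation:* $|\cdot|$ is the Euclidean norm. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix or the $L_2$ norm of a signal. For real or complex signals, $\langle u,v\rangle=\operatorname{Re}\int v^*u\,dt$ and $v_\tau(t)=v(t-\tau(t))$. The space $H^1$ consists of the $L_2$ functions with derivative in $L_2$.

### 3.1 Skew-symmetric chains

The family $\mathcal N$ contains all open chains and all rings with an even number $N\ge4$ of modules. Modules have $d$ states and are labelled alternately as types 1 and 2. In the notation of [1], we take
$$D=\delta I,\qquad A=B_1=0,\qquad (F_f,F_b)=(\kappa G,-\kappa G^\top),\qquad G\ne0.$$
Thus the coupling matrix has the blocks $\kappa G$ at $(j,j+1)$ and $-\kappa G^\top$ at $(j+1,j)$. The slopes lie in $[\ell^-,\ell^+]$ with $-\ell^+<\ell^-\le0$.

After scaling time by $\delta$ and the activations by $\ell^+$, the network is
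$$\dot y(t)=-y(t)+Bg\bigl(y(t-\tau(t))\bigr)+w(t),\qquad B^\top=-B. \tag{1}$$
The normalized coupling of the family is
$$\rho=\sup_{\mathcal N}\|B\|=\frac{\kappa\ell^+}{\delta}\max_{|z|=1}\|zG-\bar zG^\top\|,$$
where the second expression is the usual norm formula for block Toeplitz operators. With $\varepsilon=-\ell^-/\ell^+\in[0,1)$, the assumptions are as follows.

*(H1)* The activation acts componentwise, $g_j(0)=0$, and the difference quotients of each $g_j$ lie in $[-\varepsilon,1]$.

*(H2)* The delay $\tau:[0,\infty)\to[0,h]$ is continuous and common to all modules. Its rate is unrestricted.

*(H3)* The history $\phi$ on $[-h,0]$ is continuous.

We speak of *module-wise delays* when each module emits its signal with its own continuous delay in $[0,h]$. The certificate of [1] covers this larger class [1, Remark 2].

### 3.2 Margins

A *member* is a network in $\mathcal N$ together with admissible activations and an admissible delay. It is *stable* if the origin is globally asymptotically stable for $w=0$.

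The safe coupling $\rho_{\rm safe}(h)$ is the supremum of the couplings up to which all members are stable. The delay margin $H(\rho)$ is the supremum of the bounds $h$ for which all members are stable. Its counterpart for module-wise delays is $H_{\rm mod}(\rho)$. An empty supremum is taken to be zero.

## 4 Methodology

### 4.1 The outer bound

For $\theta\in(0,\pi/2)$, the relations
$$h=\theta\tan\theta,\qquad \rho=1/\sin\theta \tag{2}$$
define a decreasing function $\rho_{\rm out}(h)$. Its inverse is
$$h_{\rm out}(\rho)=\frac{\arcsin(1/\rho)}{\sqrt{\rho^2-1}},\qquad\rho>1.$$

**Lemma 1.** *Consider a network in $\mathcal N$ with $\sigma=\|B\|>0$. There are unit vectors $U$ and $V$, supported on the modules of types 1 and 2 respectively, with $BU=\sigma V$ and $BV=-\sigma U$. Moreover,*
$$\rho_{\rm safe}(h)\le\min\{\rho_{\rm out}(h),\varepsilon^{-1/2}\},\qquad H(\rho)\le h_{\rm out}(\rho)\quad(\rho>1).$$

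*Proof.* Ordering the modules by type gives $B=\left[\begin{smallmatrix}0&-C^\top\\C&0\end{smallmatrix}\right]$. A leading singular pair of $C$ provides $U$ and $V$. For $g(y)=y$, write $y=x_1U+x_2V$ and $\zeta=x_1+ix_2$. With $w=0$, equation (1) becomes
$$\dot\zeta=-\zeta+i\sigma\zeta_\tau. \tag{3}$$
If $\sigma=1/\sin\theta$ and $\tau\equiv\theta\tan\theta$, then $e^{it\cot\theta}$ solves (3). A larger $\sigma$ reduces to this case by lowering the common slope.

If $\varepsilon\sigma^2\ge1$, the slopes $1$ on type 1 and $-\sigma^{-2}$ on type 2 give the nonzero equilibrium $U+\sigma V$. The bounds follow because $\sigma$ comes arbitrarily close to $\rho$ within $\mathcal N$. ∎

### 4.2 A sharp rate-free inequality

The exact result holds in two parameter ranges:

*(R1)* $\varepsilon=0$ and $0<h\le\pi/(6\sqrt3)$, that is, $\theta\le\pi/6$.

*(R2)* $0<h\le1/4$ and $0\le\varepsilon\le4h/11$.

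Given $h=\theta\tan\theta$, put
$$a=1+h,\qquad k=\frac{\theta}{\cos\theta},\qquad \eta=\frac{\varepsilon}{1+\varepsilon},\qquad \mu(\omega)=\eta\Bigl(1+\frac{h}{h^2+\omega^2}\Bigr). \tag{4}$$
We also write $\mu$ for the Fourier multiplier with this symbol. In the next lemma, time is measured in units of the delay bound.

**Lemma 2.** *Assume (R1) or (R2). Let $v\in H^1(\mathbb R;\mathbb C)$ and let $\tau:\mathbb R\to[0,1]$ be measurable. For either sign in $f=\pm ikv_\tau-v'-hv$,*
$$\langle av+v',f\rangle+\langle f,\mu f\rangle\le0. \tag{5}$$

For $\varepsilon=0$, this reads
$$k\,\Bigl|\operatorname{Im}\int(av+v')\,\overline{v_\tau}\,dt\Bigr|\le ah\|v\|^2+\|v'\|^2.$$
The constant $k$ is optimal. Equality is approached by $\tau\equiv1$ and $v=e^{i\theta t}$ with a slowly varying cutoff.

The proof compares each delay with the largest one. It bounds what a shorter delay can gain by the deviation of $v$ from a rotation at frequency $\theta$. The slack of the constant-delay inequality then pays for this deviation.

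### 4.3 Exact safe coupling for short delays

**Theorem 1.** *Assume (H1)–(H3) and either (R1) or (R2). Let $B$ be any real skew-symmetric matrix with $\|B\|\le\lambda\rho_{\rm out}(h)$, where $0\le\lambda<1$. There is a constant $C$, depending only on $h$, with the following properties.*

*(a) For $w=0$, every solution of (1) tends to zero and satisfies $\sup_t|y(t)|\le C\|\phi\|_\infty/(1-\lambda)$.*

*(b) For zero history, $\|y\|\le C\|w\|/(1-\lambda)$ for all $w\in L_2[0,\infty)$.*

**Corollary 1.** *Under (R1) or (R2), $\rho_{\rm safe}(h)=\rho_{\rm out}(h)$. For $\varepsilon=0$ and $\rho\ge2$,*
$$H(\rho)=\frac{\arcsin(1/\rho)}{\sqrt{\rho^2-1}}.$$

*Proof.* Combine Theorem 1 with Lemma 1. For the second claim, every $0<h<h_{\rm out}(\rho)$ satisfies (R1) and $\rho<\rho_{\rm out}(h)$. ∎

**Remark 1.** The restriction on negative slopes in (R2) has the right order. By Lemma 1, the identity $\rho_{\rm safe}=\rho_{\rm out}$ requires $\varepsilon\le\sin^2\theta\le h$. The dependence on $\lambda$ in (b) is also optimal. For $\sigma=\lambda\rho_{\rm out}(h)$ and $\tau\equiv h$, the frequency response of (3) has modulus $\sin\theta/(1-\lambda)$ at frequency $\cot\theta$.

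### 4.4 Weak coupling

The outer bound is no longer exact when $\rho$ is close to one.

**Theorem 2.** *Assume (H1)–(H3) with any $\varepsilon\in[0,1)$. For $1<\rho<2/(1+\varepsilon)$, put $s_0=(2/\rho-1-\varepsilon)/(1-\varepsilon)$. Then*
$$\ln\frac{\rho-\sqrt{1-s_0^2}}{\rho-1}\le H(\rho)\le\ln\frac{\rho^2+1}{\rho^2-1}. \tag{6}$$
*Consequently, $H(\rho)=\infty$ for $\rho\le1$. For fixed $\varepsilon$,*
$$H(\rho)=\ln\frac1{\rho-1}+O\bigl(\sqrt{\rho-1}\bigr)\qquad(\rho\downarrow1).$$

In the same limit, $h_{\rm out}(\rho)\sim\pi/\sqrt{8(\rho-1)}$. Hence $h_{\rm out}/H\to\infty$.

### 4.5 Limits of module-local certificates

The proof of Theorem 1 applies Lemma 2 in a complex eigenbasis of $B$. This mixes the modules and requires a common delay. The next theorem shows that the requirement cannot be removed.

A *quadratic module-wise certificate* for a network is a bounded quadratic form $\mathcal V$ on $H^1([-h,0];\mathbb R^{dN})$ with the following property. For $g(y)=y$ and $w=0$, the upper right derivative of $\mathcal V$ along the solution is negative at $t=0$. This must hold for all constant module-wise delays in $[0,h]$ and all smooth histories with $\phi(0)\ne0$.

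The definition allows multiple integrals of any order and any coupling between modules. It also allows Lur'e terms, which are quadratic when $g$ is linear.

**Theorem 3.** *Let $\rho>1$, $\theta=\arcsin(1/\rho)$ and $\varepsilon\in[0,1)$.*

*(a) Suppose that every network in $\mathcal N$ satisfies the stability conditions of [1, Theorem 1] with module-local variables, which may depend on the network. This holds in particular if the cell certificate of [1, Theorem 2] is feasible. Then*
$$h\le2\sin\theta\sin(\theta/2).$$

*(b) If every network in $\mathcal N$ has a quadratic module-wise certificate, then*
$$h\le\theta\sin\theta=\sqrt{1-\rho^{-2}}\;h_{\rm out}(\rho).$$

*(c) $H_{\rm mod}(\rho)<h_{\rm out}(\rho)$.*

For $\varepsilon=0$ and $\rho\ge2$, part (c) and Corollary 1 give $H_{\rm mod}<H$. As $\rho\downarrow1$, the bounds in (a) and (b) stay below $\sqrt2$ and $\pi/2$, whereas $H\to\infty$.

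## 5 Numerical results

Table 1 evaluates the closed-form bounds for monotone activations. No solver or simulation is involved.

**Table 1.** Delay bounds for $\varepsilon=0$. Certificate bounds are rounded up and intervals are rounded outward.

| $\rho$ | LMI of [1], at most | Quadratic module-wise, at most | True margin $H$ | Outer bound $h_{\rm out}$ |
|---|---|---|---|---|
| 3 | 0.113 | 0.114 | 0.120 | 0.120 |
| 2 | 0.259 | 0.262 | 0.302 | 0.302 |
| 1.1 | 0.982 | 1.038 | in $[1.65,2.36]$ | 2.490 |
| 1.01 | 1.299 | 1.416 | in $[4.39,4.62]$ | 10.086 |

At $\rho=2$, the LMI certifies at most 86% of the true margin. No richer quadratic functional passes 87% while it still covers module-wise delays. At $\rho=1.01$, the LMI is too small by a factor above three, and the outer bound is too large by a factor above two.

The SiLU sector $[-1/10,11/10]$ of [1] has $\varepsilon=1/11$, so (R2) holds at $h=1/4$. The safe coupling of this class is therefore exactly $\rho_{\rm out}(1/4)=2.165\ldots$. By Theorem 3(a), the cell certificate is infeasible there for every $\rho\ge2.04$.

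## 6 Conclusion

For skew-symmetric chains with equal decay rates and no local feedback, length-independent certificates can be improved exactly up to the constant-delay outer bound in the ranges (R1) and (R2). Reaching it requires an argument that uses the common delay. For weak coupling, the true delay margin is logarithmic and lies far from both the LMI and the outer bound.

For monotone activations, the outer bound on the delay is exact for every $\rho\ge2$ and fails at $\rho=1.1$. The value 2 comes from the estimates in Lemma 2 and is not claimed to be optimal. Locating the transition and treating local feedback remain open.

## Appendix: Proofs

### Proof of Lemma 2

Complex conjugation exchanges the two signs, so we take the plus sign. Put
$$\alpha=a+i\theta,\qquad m=\frac1{4\cos^2\theta},\qquad b=2m\theta^2=\frac{k^2}2.$$
We use the identities $ike^{-i\theta}=h+i\theta$ and $a\cos\theta-\theta\sin\theta=\cos\theta$.

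**Step 1: removal of the delay.** For $s\in[0,1]$,
$$\operatorname{Re}\frac{e^{-i\theta s}}{\alpha}=\frac{a\cos\theta s-\theta\sin\theta s}{|\alpha|^2}\ge\frac{\cos\theta}{|\alpha|^2}.$$
For $q,x\in\mathbb C$ and $n=x-i\theta e^{-i\theta s}q/\alpha$, it follows that
$$\operatorname{Re}\bigl(q\,\overline{ikx}\bigr)\le k|q||n|-\frac{\theta^2|q|^2}{|\alpha|^2}\le m|\alpha|^2|n|^2. \tag{7}$$

Let $\Delta v=v'+hv-ikv(\cdot-1)$, so that
$$f=-\Delta v+ik\int_{\tau(t)}^1v'(t-s)\,ds.$$
Set $z=\mu f$ and $q=av+v'+2z$. The left side of (5) is then $Q=\langle q,f\rangle-\langle z,f\rangle$. Apply (7) with $x=v'(t-s)$, and enlarge the range of $s$ to $[0,1]$. This gives
$$Q\le-\langle q,\Delta v\rangle+m|\alpha|^2\int_0^1\Bigl\|v'(\cdot-s)-\frac{i\theta e^{-i\theta s}}{\alpha}q\Bigr\|^2ds-\langle z,f\rangle. \tag{8}$$

**Step 2: Fourier transformation.** Use the unitary Fourier transform, and let $\xi=\omega-\theta$ and $W=i\xi\hat v$. Define
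$$E=\int_0^1e^{-i\xi s}ds,\qquad N_s=\frac{\omega e^{-i\xi s}-\theta-i\theta\xi/\alpha}{\xi}.$$
All quotients are extended continuously to $\xi=0$.

We have $\widehat{\Delta v}=(1+(h+i\theta)E)W$. The function inside the norm in (8) has the transform $e^{-i\theta s}(N_sW-2i\theta\hat z/\alpha)$. Therefore
$$Q\le-\int\Bigl[\Psi|W|^2+2\operatorname{Re}\bigl(XW\overline{\hat z}\bigr)+(\mu^{-1}-k^2)|\hat z|^2\Bigr]d\omega, \tag{9}$$
where the terms in $z$ are absent if $\varepsilon=0$. Here
$$\Psi=S-m|\alpha|^2\int_0^1|N_s|^2ds,\qquad S=\frac{ah+\omega^2-k(a\sin\omega+\omega\cos\omega)}{\xi^2},$$
$$X=1+(h+i\theta)E-2im\theta\alpha\int_0^1N_s\,ds.$$
It suffices to prove $\Psi\ge0$ under (R1), and
$$\Psi>0,\qquad\Psi\,(\mu^{-1}-k^2)\ge|X|^2 \tag{10}$$
under (R2) with $\varepsilon>0$.

Introduce
$$\varphi_1=\frac{\sin\xi}{\xi},\quad \varphi_2=\frac{1-\cos\xi}{\xi^2},\quad \varphi_3=\frac{\xi-\sin\xi}{\xi^3},\quad \psi_1=\xi\varphi_2,\quad \psi_2=\xi\varphi_3.$$
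Substitute $k\sin\omega=h\cos\xi+\theta\sin\xi$, $k\cos\omega=\theta\cos\xi-h\sin\xi$ and $E=\varphi_1-i\psi_1$. The result is
$$S=1+h\varphi_1+(ah+\theta^2)\varphi_2+\theta(\psi_1+\psi_2),$$
$$|\alpha|^2\!\int_0^1\!|N_s|^2ds=(a^2+2\theta^2)(1+2\theta\psi_2)-2\theta^2\varphi_1+2a\theta^2\varphi_2+2\theta^2|\alpha|^2\varphi_3+2a\theta\psi_1.$$
Define
$$\nu=ma^2+b,\quad c_1=h+b,\quad c_2=\theta(1-2ma),\quad c_3=\theta(1-2\nu),\quad c_4=b|\alpha|^2.$$
Then $\Psi=\Psi_1+\Psi_2$, where
$$\Psi_1=1-\nu+c_2\psi_1+c_3\psi_2,\qquad \Psi_2=c_1\varphi_1+(ah+\theta c_2)\varphi_2-c_4\varphi_3. \tag{11}$$
Moreover, $\int_0^1N_s\,ds=E-i\theta\int_0^1(1-s)e^{-i\xi s}ds-i\theta/\alpha$. Hence
$$X=1-b+\int_0^1K(s)e^{-i\xi s}ds,\qquad K(s)=c_1+ic_2-b\alpha(1-s). \tag{12}$$

**Step 3: elementary bounds.** We have $0\le\varphi_2\le\frac12$ and $0\le\varphi_3\le\frac16$, as well as
$$\varphi_1\ge-0.22,\qquad |\psi_1|\le0.732,\qquad |\psi_2|\le1/\pi.$$
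By symmetry, it suffices to check the last three bounds for $\xi>0$.

- At a negative local minimum of $\varphi_1$, $\tan\xi=\xi>4.49$ and $|\varphi_1|=(1+\xi^2)^{-1/2}$.
- At a positive local maximum of $\psi_1$, $\tan(\xi/2)=\xi>2.3$ and $\psi_1=2\xi/(1+\xi^2)$.
- The function $\psi_2$ increases on $(0,\pi)$ and decreases on $(\pi,2\pi)$. Beyond $2\pi$ it is at most $\xi^{-1}+\xi^{-2}<1/\pi$.

The quantities in the following table increase with $\theta$. Their upper bounds follow by evaluation at the endpoint, where $h=1/4$ corresponds to $0.48<\theta<0.4802$.

| Range | $h$ | $m$ | $b$ | $\nu$ | $c_1$ | $c_4$ |
|---|---|---|---|---|---|---|
| $\theta\le\pi/6$ | 0.303 | 1/3 | 0.183 | 0.75 | 0.486 | 0.361 |
| $h\le1/4$ | 0.25 | 0.318 | 0.147 | 0.644 | 0.397 | 0.263 |

For $h\le1/4$, the same reasoning gives $\theta^2\le h\le1.086\,\theta^2$, $c_4\le1.14\,\theta^2$ and $c_1\le1.64h$.

In both ranges, $\frac12+\theta^2\le2ma\le1$ and $\nu\ge ma$. Thus
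$$0\le c_2\le\theta(\tfrac12-\theta^2)\le0.137,\qquad -\pi/12\le c_3\le c_2.$$
For $h\le1/4$, we also have $|c_3|\le0.139$.

If $\xi\ge0$, then $\Psi_1\ge1-\nu-\frac1{12}$. If $\xi<0$, then $c_2\psi_1\ge-0.101$. In that case either $c_3\psi_2\ge0$, or $\nu<\frac12$ and $1-\nu+c_3\psi_2\ge\frac12-0.137/\pi>0.45$. So, for all $\xi$,
$$\Psi_1\ge\min\{1-\nu,\,0.45\}-0.101. \tag{13}$$
For the second part of $\Psi$,
$$\Psi_2\ge\frac{2ah}{\pi^2}-\frac{c_4}6\quad(|\xi|\le\pi),\qquad \Psi_2\ge-0.22c_1-\frac{c_4}{\pi^2}\quad(|\xi|\ge\pi). \tag{14}$$
Under (R1), these bounds give $\Psi\ge0.149-0.144>0$. This proves the lemma in that range.

**Step 4: the range (R2).** Now (13) and (14) give $\Psi\ge0.255$ for $|\xi|\le\pi$ and $\Psi\ge0.14$ elsewhere. We need a better bound near $\xi=0$.

Since $4m=1+\tan^2\theta\le1+1.1h$,
$$1-\nu+c_1=a-ma^2\ge\tfrac34+\tfrac h4(0.9-3.2h-1.1h^2)\ge\tfrac34. \tag{15}$$
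For $|\xi|\le2\theta$, Taylor bounds give
$$1-\varphi_1\le0.154,\qquad \varphi_2\ge0.46,\qquad |\psi_1|\le\theta,\qquad |\psi_2|\le\theta/3.$$
Also $0.46ah\ge0.154c_1+c_4/6$. On this interval, (11) and (15) therefore yield
$$\Psi\ge\tfrac34-0.54\,\theta c_2-\theta|c_3|/3\ge0.69.$$

Next we bound $X$. Direct expansion shows that $|c_1+ic_2|^2=2m|\alpha|^2b$ and $ac_1+\theta c_2=ah+\theta^2$. Hence $\int_0^1|K|^2ds=\gamma b$, where by (15)
$$\gamma=2ma^2+b-ah-\theta^2+\frac{c_4}3\le\frac12+(h-\theta^2)+b+\frac{c_4}3\le0.76.$$
By (12), $|X|\le1-b+\sqrt{\gamma b}\le1+\gamma/4\le1.19$. Thus $|X|^2<1.42$.

Finally, (R2) gives $\eta\le4h/(11+4h)\le\frac1{12}$ and $\mu\le\eta a/h\le\frac5{12}$. If $|\xi|\ge2\theta$, then $|\omega|\ge\theta$, and $h/(h^2+\theta^2)=\sin\theta\cos\theta/\theta\le1$. If $|\xi|\ge\pi$, then $|\omega|\ge2.6$. With $k^2\le0.294$, we obtain the following bounds.

| Region | $\Psi\ge$ | $\mu\le$ | $\mu^{-1}-k^2\ge$ |
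|---|---|---|---|
| $\lvert\xi\rvert\le2\theta$ | 0.69 | $5/12$ | 2.1 |
| $2\theta\le\lvert\xi\rvert\le\pi$ | 0.255 | $1/6$ | 5.7 |
| $\lvert\xi\rvert\ge\pi$ | 0.14 | $1.04/12$ | 11 |

In each row, $\Psi(\mu^{-1}-k^2)>1.44$. This proves (10). ∎

### Proof of Theorem 1

Measure time in units of $h$ and rescale $w$. The equation becomes
$$y'=-hy+\tilde Bv_\tau+w,\qquad v=g(y),\qquad \|\tilde B\|\le\lambda k,\qquad 0\le\tau\le1,$$
with $\tilde B=hB$. Below, $C$ denotes constants that depend only on $h$. Put
$$p=av+v',\qquad \|v\|_*^2=ah\|v\|^2+\|v'\|^2,\qquad Q(f)=\langle p,f\rangle+\langle f,\mu f\rangle.$$
Since $|v_\tau(t)-v(t)|\le\int_0^1|v'(t-s)|\,ds$, we have $\|v_\tau\|\le\|v\|+\|v'\|$.

**Step 1: the activations.** Suppose first that the history is zero and that $y$, extended by zero, belongs to $H^1(\mathbb R)$. Let
$$r=y-v,\qquad u=v+\eta r=\frac{g(y)+\varepsilon y}{1+\varepsilon}.$$
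By (H1), $r_j$ and $u_j$ are nondecreasing Lipschitz functions of $y_j$ that vanish at zero. Hence $u_jr_j\ge0$, and $u_j'r_j'\ge0$ almost everywhere.

The product $u_jr_j'$ is the time derivative of the Stieltjes integral $\int_0^{y_j(t)}u_j\,dr_j$, which vanishes as $t\to\pm\infty$. So $\langle u,r'\rangle=-\langle u',r\rangle=0$. With $f=r'+hr$, Plancherel's identity and (4) give
$$0\le\langle au+u',f\rangle=\langle p,f\rangle+\eta\bigl(ah\|r\|^2+\|r'\|^2\bigr)=Q(f). \tag{16}$$

**Step 2: the coupling.** The equation says that $f=f^\circ+w$, where $f^\circ=\tilde Bv_\tau-v'-hv$. A unitary change of basis turns $\tilde B$ into $\operatorname{diag}(i\beta_j)$ with real $|\beta_j|\le\lambda k$. It commutes with the common delay and with $\mu$, so $Q(f^\circ)$ splits into scalar terms.

Each term is a convex function of $\beta_j$, because $\mu\ge0$. It is nonpositive at $\beta_j=\pm k$ by Lemma 2. At $\beta_j=0$ it equals $-(1-\eta)\|v_j\|_*^2$, where $v_j$ is the coordinate in the new basis. Therefore
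$$Q(f^\circ)\le-(1-\lambda)(1-\eta)\|v\|_*^2.$$

We have $\|p\|+\|f^\circ\|\le C\|v\|_*$, $\mu\le1$ and $\eta\le\frac1{12}$. Inequality (16) thus implies $(1-\lambda)\|v\|_*^2\le C\|v\|_*\|w\|+C\|w\|^2$. Together with the equation for $y$, this gives
$$\|v_\tau\|+\|y\|_{H^1}\le\Gamma\|w\|,\qquad\Gamma=C/(1-\lambda). \tag{17}$$

**Step 3: continuation.** Call $\vartheta\in[0,1]$ *good* if the system with coupling $\vartheta\tilde B$ and zero history has $y\in H^1$ for every $w\in L_2$. Zero is good. For good $\vartheta$, (17) holds with the same $\Gamma$. By causality, the bound on $v_\tau$ then holds on every interval $[0,T]$.

Let $\vartheta$ be good and let $\vartheta'\in[0,1]$ satisfy $|\vartheta'-\vartheta|k\Gamma\le\frac12$. A solution for $\vartheta'$ exists globally because the equation is globally Lipschitz. It solves the system for $\vartheta$ with the input $w+(\vartheta'-\vartheta)\tilde Bv_\tau$. Hence $\|v_\tau\|_{L_2[0,T]}\le2\Gamma\|w\|$ for all $T$, and $\vartheta'$ is good. Finitely many steps reach $\vartheta=1$, which proves (b).

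**Step 4: arbitrary histories.** For $w=0$, Gronwall's inequality gives $|y|\le C\|\phi\|_\infty$ on $[-1,2]$. Let $\chi(t)=\min\{1,\max\{t,0\}\}$. Then $\chi y$ solves the system with zero history and an input that is supported in $[0,2]$ and bounded by $C\|\phi\|_\infty$.

By (17), $\|\chi y\|_{H^1}\le C\|\phi\|_\infty/(1-\lambda)$. A function in $H^1(\mathbb R)$ tends to zero and is bounded by its $H^1$ norm. This proves (a). ∎

### Proof of Theorem 2

**Lower bound.** Let $h$ be smaller than the left side of (6). Then
$$\rho-(\rho-1)e^h>\sqrt{1-s_0^2}. \tag{18}$$
Fix a small $\gamma>0$ and put $q=e^{2\gamma h}$. Take $M>\max_{[-h,h]}e^{\gamma t}|y(t)|$, and suppose that $e^{\gamma t}|y(t)|$ first reaches $M$ at a time $t>h$.

All estimates below are homogeneous, so we may normalize $n=y(t)$ to unit length. Then $|y|\le q$ on $[t-2h,t]$, and $n^\top\dot y(t)\ge-\gamma$.

Let $x=y(t-\tau(t))$. Variation of constants on $[t-\tau(t),t]$ gives $1\le e^{-\tau(t)}n^\top x+(1-e^{-\tau(t)})\rho q$. Hence
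$$n^\top x\ge c:=\rho q-(\rho q-1)e^h,$$
and $c>0$ for small $\gamma$. The component of $x$ orthogonal to $n$ therefore has length at most $\sqrt{q^2-c^2}$.

By skew symmetry, $B^\top n$ is orthogonal to $n$. By (H1), $|g(x)-\frac{1-\varepsilon}2x|\le\frac{1+\varepsilon}2|x|$. It follows that
$$1-\gamma\le n^\top Bg(x)\le\frac\rho2\Bigl[(1-\varepsilon)\sqrt{q^2-c^2}+(1+\varepsilon)q\Bigr].$$
By (18), the limit of the right side as $\gamma\to0$ is smaller than $\frac\rho2[(1-\varepsilon)s_0+1+\varepsilon]=1$. This is a contradiction for small $\gamma$. So $|y(t)|\le Me^{-\gamma t}$, and every member is stable.

**Upper bound.** If $h$ exceeds the right side of (6), then some network has
$$\bigl|e^{-h}+i\sigma(1-e^{-h})\bigr|>1.$$
Choose the $h$-periodic delay that equals $t$ on $[0,h-\iota]$ and decreases linearly to zero on $[h-\iota,h]$. It is continuous, and $t-\tau(t)\ge jh$ for $t\in[jh,(j+1)h]$.

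Equation (3) therefore gives $\zeta((j+1)h)=M_\iota\zeta(jh)$ with a number $M_\iota$ independent of $j$. As $\iota\to0$, this number tends to $e^{-h}+i\sigma(1-e^{-h})$. For small $\iota$, the member is unstable.

The expansion follows from $1-s_0=O(\rho-1)$. The lower-bound argument uses only $\|B\|\le\rho$, so letting $\rho\downarrow1$ also settles all couplings up to one. ∎

### Proof of Theorem 3

For (a) and (b), fix a network with $\sigma=\|B\|>1$. Put $\vartheta=\arcsin(1/\sigma)$ and take $U,V$ from Lemma 1. We prove the bounds with $\vartheta$ in place of $\theta$. The claims then follow by letting $\sigma\to\rho$.

**(a)** Condition (C3) of [1] requires the quadratic form $\Xi$ to be negative definite on an augmented vector. We evaluate it on vectors determined by a current state $y_0$, a delayed state $y_2$ and a state $\bar y_2$ at the maximal delay. The remaining blocks are chosen as follows.

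- Each activation block equals the corresponding state, so all sector terms vanish.
- All state blocks of the local-delay channel equal $y_0$.
- The two averages of the transmission channel are $(y_0+y_2)/2$ and $(y_2+\bar y_2)/2$.

Put $F=-y_0+By_2$, $\chi_1=y_0-y_2$ and $\chi_2=y_2-\bar y_2$. The form of [1] then takes the value
$$\begin{aligned}&2y_0^\top(P+\Pi)F+y_0^\top S_2y_0-\bar y_2^\top S_2\bar y_2+F^\top(\bar\tau_1^2R_1+h^2R_2)F\\&\qquad-\chi_1^\top R_2\chi_1-\chi_2^\top R_2\chi_2-2\chi_1^\top Z\chi_2.\end{aligned}$$
Here $P,\Pi,S_2$ are symmetric and $R_1,R_2\succeq0$. The matrix $Z$ is the leading block of the variable $X_2$ of [1], and it is block diagonal over the modules.

Use the following two test vectors.

| $y_0$ | $y_2$ | $\bar y_2$ | $F$ |
|---|---|---|---|
| $U$ | $U-V\sin\vartheta$ | $U\cos\vartheta-V\sin\vartheta$ | $\sigma V$ |
| $V$ | $V+U\sin\vartheta$ | $V\cos\vartheta+U\sin\vartheta$ | $-\sigma U$ |

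In each row, $\chi_1$ and $\chi_2$ are supported on different modules, so the term in $Z$ vanishes. When the two values are added, the terms in $P+\Pi$ and $S_2$ cancel. The sum is at least
$$\bigl(h^2\sigma^2-4\sin^2(\vartheta/2)\bigr)\bigl(U^\top R_2U+V^\top R_2V\bigr).$$
Since the sum is negative, $h<2\sin\vartheta\sin(\vartheta/2)$.

**(b)** Suppose that $h\ge\vartheta\sin\vartheta=\vartheta/\sigma$. Consider the histories
$$\phi_A(s)=U\cos\sigma s+V\sin\sigma s,\qquad \phi_B(s)=-U\sin\sigma s+V\cos\sigma s.$$
For $\phi_A$, give types 1 and 2 the delays $0$ and $\vartheta/\sigma$. For $\phi_B$, exchange these delays. At $t=0$, the delayed states are the vectors $y_2$ of the table, so $\dot y(0+)=\phi'(0)$ in both cases.

Continue each history by its trigonometric formula. Since $\dot y$ is locally Lipschitz on $[0,\infty)$, we have $\dot y(t)-\phi'(t)=O(t)$. The solution segment at time $t$ thus differs from the shifted history by $O(t^{3/2})$ in $H^1$, and it equals $\phi+t\phi'+o(t)$.

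Now $\phi_A'=\sigma\phi_B$ and $\phi_B'=-\sigma\phi_A$. In terms of the symmetric bilinear form of $\mathcal V$, the two derivatives at $t=0$ are $\pm2\sigma\mathcal V(\phi_A,\phi_B)$. They cannot both be negative.

**(c)** First consider (3) with $\sigma=\rho$ and $\tau\equiv h=\theta\tan\theta$. Put $\omega=\cot\theta$ and $\alpha=1+h+i\theta$. We construct periodic module-wise delays whose period map has spectral radius above one.

The only imaginary root of $s+1=i\rho e^{-sh}$ is $i\omega$, and it is simple. If some root has positive real part, the constant delay already suffices. Otherwise, let $T(t)$ be the solution semigroup on $C([-h,0];\mathbb C)$. The spectral decomposition [14, Chapter 7] gives $T(t)-e^{i\omega t}\mathcal P\to0$ in operator norm, where
$$\mathcal P\phi=\Lambda(\phi)e^{i\omega\,\cdot},\qquad \Lambda(\phi)=\frac1\alpha\Bigl[\phi(0)+(1+i\omega)\int_{-h}^0e^{-i\omega s}\phi(s)\,ds\Bigr].$$

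Set the delay of the type-1 modules to zero during $[0,\iota]$, and call the resulting real-linear solution map $\mathcal M_\iota$. This adds the term $F=i\rho\operatorname{Re}(\zeta(t)-\zeta(t-h))$ to (3). Along the solution, $\dot\Lambda=i\omega\Lambda+F/\alpha$. For the history $Ze^{i\omega s}$ with $|Z|=1$, we obtain
$$\bigl|\Lambda(\mathcal M_\iota Ze^{i\omega\,\cdot})\bigr|^2=1+2\iota\rho\operatorname{Re}\bigl(i\bar Z/\alpha\bigr)\operatorname{Re}\bigl(Z(1-e^{-i\theta})\bigr)+o(\iota).$$
The two real-linear functionals of $Z$ are independent, because
$$\frac{i(1-e^{-i\theta})}{\alpha}=-\frac{2\sin(\theta/2)}{\alpha e^{i\theta/2}}$$
is not real. We can therefore choose $Z$ so that their product is positive. For small $\iota$, the modulus $R=|\Lambda(\mathcal M_\iota Ze^{i\omega\,\cdot})|$ then exceeds one.

Choose $t_j\to\infty$ with $e^{i\omega t_j}\Lambda(\mathcal M_\iota Ze^{i\omega\,\cdot})=RZ$. The operators $T(t_j)\mathcal M_\iota$ converge in norm to a finite-rank operator with the eigenvalue $R$. This eigenvalue is isolated, so $T(t_j)\mathcal M_\iota$ has spectral radius above one for large $j$. It is the compact period map of a delay pattern with period $\iota+t_j$.

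It remains to perturb this example. Measure time in units of $h$, so that $h$ and $h\sigma$ become coefficients of the equation. The period map changes little in norm when these coefficients change little. It also changes little when the jumps of the delay are replaced by steep continuous ramps. Hence the instability persists for some delay bound below $\theta\tan\theta$ and all $\sigma$ close to $\rho$. Some network in $\mathcal N$ has such a $\sigma$, which proves (c). ∎
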